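# Markovian Non-Expansive Problems Without a Fixed Point: The Norm Determines the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions of a Markov trajectory are needed to minimize the residual $\|x-Tx\|$ of a non-expansive operator that need not have a fixed point. The oracle has mean-square Lipschitz same-state differences and bounded variance at the anchor. The goal is to come within $\epsilon$ of the best residual in a ball around the anchor. When that ball contains a fixed point, the optimal exponent of $1/\epsilon$ is known to be $2$ in every norm. We show that otherwise it depends on the norm. It is $2$ in Euclidean and sup norms, $3$ in block-sup norms with Euclidean blocks, and $4$ in $\ell_1$, which is the worst case over all norms. For $1\le p\le2$, it is $4/p$ in $\ell_p$ and $2+2/p$ for $\ell_p$ blocks. The upper and lower bounds match up to logarithms in all parameters, including the mixing time. The lower bounds use two-state chains and hold for randomized algorithms that make exponentially many oracle evaluations.

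## 1 Introduction

A non-expansive operator need not have a fixed point. An undiscounted Bellman operator has none unless its gain vanishes, and splitting methods for infeasible problems give further examples. The residual $\|x-Tx\|$ remains meaningful in these cases. Its infimum, the minimal displacement, is the speed at which the iterates of $T$ escape to infinity (Pazy, 1971; Kohlberg & Neyman, 1981).

Kaya, Fazla, Sahin, and Hashemi (2026) study non-expansive operators observed along one Markov trajectory. Assuming a fixed point and stable iterates, they reach residual $\epsilon$ with $\tilde O(\epsilon^{-3})$ transitions in any finite-dimensional norm. Sarkar and Aggarwal (2026) lower the exponent to the optimal value $2$. Neither exponent depends on the geometry. In particular, the sup norm of reinforcement learning (RL) and the block-sup norms of distributional RL receive the same guarantee.

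We ask how far this theory can be strengthened. With the anchor at the origin, consider the guarantee

$$\|x-Tx\|\le\min_{\|z\|\le R}\|z-Tz\|+\epsilon. \tag{1}$$

It is the usual guarantee if a fixed point lies within distance $R$, and it makes sense for every $T$. With exact evaluations it costs $\tilde O(R/\epsilon)$ in every norm. With multiplicative noise, of the kind produced by temporal-difference oracles, its cost turns out to depend on the norm.

The reason is that the good points near the anchor can be hidden so well that finding one takes exponentially many evaluations. Non-expansiveness forces other good points to exist, and these are easy to locate, but they lie far from the anchor, where the noise is large. The norm determines how far an algorithm must travel and how accurately it must measure once it arrives.

**Contributions.**

- We prove lower bounds of order $\epsilon^{-2-2/p}$ in block-sup norms with $\ell_p$ blocks and $\epsilon^{-4/p}$ in $\ell_p$, for $1\le p\le 2$. For guarantee (1), the exponent $3$ therefore cannot be improved with Euclidean blocks and cannot be reached in general Banach spaces.
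- We show that iterate stability is incompatible with (1). Even with an exact oracle in Euclidean space, a subexponential algorithm must return points whose norm diverges as $\epsilon\to0$.
- We give streaming algorithms that match every lower bound up to logarithms. They use two evaluations per sampled state, and their cost does not depend on the number of states.

**Related work.** The closest results are those of Kaya et al. (2026) and Sarkar and Aggarwal (2026), which assume a fixed point. The lower bound known for their multi-point oracle is $\Omega(\epsilon^{-2})$. The $\Omega(\epsilon^{-3})$ bounds of Bravo and Contreras (2026) and Diakonikolas, Guzmán, and Martínez-Rubio (2026) concern oracles that are only assumed to have bounded variance. Park and Ryu (2023) study the complexity of problems without fixed points for exact oracles in Hilbert space. Appendix A gives further comparisons and the origins of our techniques.

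## 2 Setup and main result

Let $\|\cdot\|$ be a norm on $\mathbb R^d$. Following Kaya et al. (2026), we measure noise in the Euclidean norm, and we absorb their comparison constant by setting

$$\mu:=\sup_{x\ne0}\frac{\|x\|}{\|x\|_2},\qquad \|x\|_\mu:=\mu\|x\|_2\ge\|x\|.$$

Let $(Y_t)_{t\ge0}$ be a Markov chain on a finite set $\mathcal Y$, with transition matrix $P$, stationary law $\pi$, and arbitrary initial state. Given $H:\mathbb R^d\times\mathcal Y\to\mathbb R^d$, define

$$Tx:=\sum_y\pi(y)H(x,y),\qquad \xi(x,y):=H(x,y)-Tx.$$

**Assumption 2.1 (Non-expansive operator with an approximate fixed point).** The operator $T$ is non-expansive in $\|\cdot\|$, and $\rho_T:=\min_{\|z\|\le R}\|z-Tz\|\le\rho$.

**Assumption 2.2 (Mixing).** The chain is irreducible and aperiodic, and $\max_y\|P^\tau(y,\cdot)-\pi\|_{\rm TV}\le1/4$ for an integer $\tau\ge1$.

**Assumption 2.3 (Mean-square Lipschitz oracle).** For all $x,x'$,

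$$\sum_y\pi(y)\|\xi(0,y)\|_\mu^2\le\sigma^2,\qquad \sum_y\pi(y)\|\xi(x,y)-\xi(x',y)\|_\mu^2\le L^2\|x-x'\|^2.$$

The second inequality is the same-state difference condition of Kaya et al., imposed globally, with $L=\mu L_T$. By Minkowski's inequality,

$$\Big(\sum_y\pi(y)\|\xi(x,y)\|_\mu^2\Big)^{1/2}\le\sigma+L\|x\|. \tag{2}$$

Their pointwise variance condition thus holds on every bounded region. The two RL oracles in their experiments satisfy Assumption 2.3, and neither has globally bounded variance.

Throughout, $L\ge1$, $0\le\rho\le R$, and $0<\epsilon\le R/32$. We write

$$K:=1+\rho/\epsilon.$$

A point satisfying (1) is an *$\epsilon$-solution*.

An *$(n,Q)$-algorithm* knows the norm, $\mathcal Y$, and the parameters. It observes $Y_0,\dots,Y_n$, evaluates $H$ at up to $Q\ge1$ adaptively chosen pairs $(x,y)$, and returns a point. It may use randomness and may evaluate any state repeatedly. A *streaming* algorithm evaluates only the current state, at no more than two points. Finally, $\ell_\infty^m(\ell_p^k)$ denotes $(\mathbb R^k)^m$ with the block-sup norm $\max_i\|x^i\|_p$.

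**Theorem 2.4 (Minimax sample complexity).** *Let $1\le p\le2$ and*

$$\mathsf N:=\tau\,\frac{\sigma^2+L^2R^2K^{a}}{\epsilon^2},$$

*where $a$ is given by the following table.*

| Norm | $a$ | Exponent of $1/\epsilon$ for fixed $\rho>0$ |
|---|---|---|
| sup | $0$ | $2$ |
| $\ell_p$ | $4/p-2$ | $4/p$ |
| block-sup with $\ell_p$ blocks | $2/p$ | $2+2/p$ |
| arbitrary | $2$ | $4$ |

*(i) In each row and every dimension, a streaming algorithm returns an $\epsilon$-solution with probability at least $9/10$ after $\tilde O(\mathsf N)$ transitions, under Assumptions 2.1–2.3. The hidden factor is polylogarithmic in $\mathsf N/\tau$.*

*(ii) Let $k\ge K\log(40Q)$. In the four rows, take respectively the spaces $\ell_\infty^k$, $\ell_p^{2k}$, $\ell_\infty^3(\ell_p^k)$, and $\ell_1^{2k}$. If an $(n,Q)$-algorithm returns an $\epsilon$-solution with probability at least $2/3$ whenever Assumptions 2.1–2.3 hold, then $n\ge c\,\mathsf N$ for a universal constant $c>0$.*

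For streaming algorithms, dimension $O(K\log\mathsf N)$ already forces the lower bound. All four rows coincide when $\rho=O(\epsilon)$, which includes the fixed-point problem. When $\rho\gg\epsilon$, a maximum of Euclidean norms is strictly harder than both a Euclidean norm and a sup norm. The cases $p=2$ and $p=1$ of the third row are the geometries of the supremum Cramér and Wasserstein-1 metrics on categorical distributions (Bellemare et al., 2023).

## 3 Lower bounds in block-sup and $\ell_p$ spaces

On $\mathbb R^k$, write $\bar x:=k^{-1}\sum_ix_i$ and $|x|_p:=(k^{-1}\sum_i|x_i|^p)^{1/p}$. Then $|\bar x|\le|x|_1\le|x|_p\le|x|_2$, and the all-ones vector $\mathbf 1$ has norm one. We work with these normalized norms. Multiplication by $k^{-1/p}$ carries them to the usual norms and also preserves $\|\cdot\|_\mu$.

### 3.1 A map with a hidden slow region

Assume $\rho\ge2^{18}\epsilon$ and $k\ge K\log(40Q)$. Set

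$$s:=\Big\lceil\frac{128k\epsilon}{\rho}\Big\rceil,\quad \alpha:=\frac sk,\quad D:=\frac{R}{2\alpha^{1/p}},\quad h:=\frac\rho4,\quad \kappa:=\frac hD,\quad \rho_*:=\rho\Big(1-\frac\alpha{32}\Big).$$

These choices give

$$\frac{128\epsilon}\rho\le\alpha\le\frac{256\epsilon}\rho\le2^{-10},\qquad \kappa=\frac{\rho\,\alpha^{1/p}}{2R}\le\frac1{64},\qquad e^{-s/8}\le\frac1{40Q}. \tag{3}$$

Let $[t]_u^v$ denote $t$ clipped to $[u,v]$. For $S\subset\{1,\dots,k\}$ with $|S|=s$, define

$$A(x):=\frac1k\sum_{i=1}^k\Big[\frac{x_i}D\Big]_0^1,\qquad A_S(x):=\frac1s\sum_{i\in S}\Big[\frac{x_i}D\Big]_0^1,$$

$$\psi(x):=\big[A(x)-\tfrac14\big]_0^{1/2},\qquad \psi_S(x):=\max\big\{\psi(x),\,A_S(x)-\tfrac12\big\},$$

and

$$Vx:=(1-\kappa)x+(\kappa\bar x+\rho)\mathbf 1,\qquad U_Sx:=Vx-\alpha h\,\psi_S(x)\mathbf 1. \tag{4}$$

The map $V$ drifts along $\mathbf 1$ at speed $\rho$. The map $U_S$ slows down in two situations. In the first, a constant fraction of all coordinates has size of order $D$, which requires $|x|_p$ to be of order $D$. In the second, the coordinates in $S$ have that size, which is possible within distance $R$ of the anchor.

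**Lemma 3.1 (Hidden slow region).** *The following hold.*

*(a) The map $V$ is non-expansive in $|\cdot|_p$, and*

$$|U_Sx-U_Sx'|_p^p+\kappa(R/2)^p|\psi_S(x)-\psi_S(x')|^p\le|x-x'|_p^p.$$

*(b) The coordinate averages of $Vx-x$ and $U_Sx-x$ are $\rho$ and $\rho-\alpha h\psi_S(x)$, respectively.*

*(c) The point $z:=D\mathbf 1_S$ satisfies $|z|_p=R/2$ and $\psi_S(z)=1/2$. For $t\in[1/4,1/2]$,*

$$|Vz-z-t\alpha h\mathbf 1|_p\le\rho_*.$$

*In particular, $|U_Sz-z|_p\le\rho_*$.*

*(d) For fixed $x$ and uniformly random $S$, $\ \mathbb P(\psi_S(x)\ne\psi(x))\le1/(40Q)$.*

Part (d) says that an algorithm is unlikely to notice the second situation. This has a consequence before any noise is added.

**Theorem 3.2 (Unavoidable instability).** *Let $1\le p\le 2$, $\rho\ge2^{18}\epsilon$, and $k\ge K\log(40Q)$. For every randomized algorithm making $Q$ exact evaluations of $T$, some $T$ on $\ell_p^k$ satisfies Assumption 2.1 and has the following property. With probability at least $19/20$, the output either is not an $\epsilon$-solution or has norm greater than $2^{-11}R(\rho/\epsilon)^{1/p}$.*

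A stability constant independent of $\epsilon$, as assumed by Kaya et al., is therefore unavailable for (1). The order of the radius is sharp, since the algorithms of Section 4 return points of norm $O(RK^{1/p})$.

### 3.2 Markovian oracle

We next hide a sign $\theta$ in the stationary law of the chain. For $m\in(0,1/2]$ and $\theta\in\{\pm1\}$, let $\mathcal Y=\{\pm1\}$, $Y_0=1$, and

$$\pi_\theta(y):=\frac{1+\theta my}2,\qquad P_\theta(y,\cdot):=(1-\nu)\delta_y+\nu\pi_\theta,\qquad \nu:=\min\{1,2/\tau\}. \tag{5}$$

**Lemma 3.3 (Reduction to testing).** *Let $S$ be a random index with finitely many values, and let the maps $T_{\theta,S}$ satisfy Assumption 2.1. Suppose there are maps $T^\circ$ and $W$, independent of $(\theta,S)$, such that:*

1. *for each $x$ and $\theta$, $\ T_{\theta,S}x=T^\circ x+\theta W(x)$ with probability at least $1-1/(20Q)$;*
2. *$\|W(0)\|_\mu\le m\sigma$ and $\|W(x)-W(x')\|_\mu\le mL\|x-x'\|$;*
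3. *for each $S$, the maps $T_{+,S}$ and $T_{-,S}$ have no common $\epsilon$-solution.*

*Then the chain (5) and the oracle*

$$H_{\theta,S}(x,y):=T_{\theta,S}x+(y/m-\theta)W(x) \tag{6}$$

*satisfy Assumptions 2.1–2.3. Every $(n,Q)$-algorithm that succeeds with probability at least $2/3$ on all these instances has $n>\tau/(100m^2)$.*

The bound is governed by the slope of $W$. In the constructions below, $W$ rises from zero over the long distance $D$, so its slope is very small.

### 3.3 Hard instances and sample complexity

For the block-sup norm $\max_i|x^i|_p$ on three blocks, let

$$\begin{aligned}T_{+,S}x&:=(U_Sx^2,\ Vx^1,\ x^3+\rho_*\mathbf 1),\\ T_{-,S}x&:=(Vx^2,\ U_Sx^1,\ x^3+\rho_*\mathbf 1).\end{aligned} \tag{7}$$

The first two blocks feed each other, and only one of the two links can slow down. To lower both block residuals, an algorithm must know which link it is.

For the $\ell_p$ norm $(|x^1|_p^p+|x^2|_p^p)^{1/p}$, let

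$$T_{\theta,S}x:=\big(U_Sx^1,\ \theta\beta\,\psi_S(x^1)\mathbf 1\big),\qquad \beta:=64^{1-1/p}\,h\,\alpha^{1/p}. \tag{8}$$

Here, slowing the first component moves the target of the second component in the unknown direction $\theta$.

**Theorem 3.4 (Geometric lower bounds).** *Let $1\le p\le 2$, $\rho\ge2^{18}\epsilon$, and $k\ge K\log(40Q)$. Even when $\sigma=0$ and $|\mathcal Y|=2$, an $(n,Q)$-algorithm with worst-case success probability at least $2/3$ needs*

$$n\ge c\,\frac{\tau L^2R^2}{\epsilon^2}\Big(\frac\rho\epsilon\Big)^{2/p}\ \text{ in }\ell_\infty^3(\ell_p^k),\qquad n\ge c\,\frac{\tau L^2R^2}{\epsilon^2}\Big(\frac\rho\epsilon\Big)^{4/p-2}\ \text{ in }\ell_p^{2k}.$$

*In the block-sup and $\ell_1$ instances, $\rho_T=\inf_{x\in\mathbb R^d}\|x-Tx\|$.*

By the last statement, the exponents $3$ and $4$ persist under the promise that the minimal displacement is attained within distance $R$ of the anchor. The remaining terms of $\mathsf N$ come from a standard mean-estimation argument.

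**Proposition 3.5 (Baseline lower bound).** *In every norm and for every $Q$, worst-case success probability $2/3$ requires $n\ge\tau(\sigma+LR/4)^2/(400\epsilon^2)$, even when $\rho=0$.*

Some restriction on $Q$ is necessary in Theorem 3.4.

**Proposition 3.6 (Exhaustive search).** *In every norm, some $(n,Q)$-algorithm succeeds with probability at least $9/10$ with*

$$n=\tilde O\big(\tau|\mathcal Y|(\sigma+LR)^2\epsilon^{-2}\big),\qquad Q\le|\mathcal Y|(1+8R/\epsilon)^d.$$

There is thus a gap between statistical and computational cost. For two-state chains in $\ell_1^d$ and fixed $\rho>0$, about $\epsilon^{-2}$ transitions contain enough information to solve the problem. With at most $e^{d/(2K)}/40$ evaluations, order $\epsilon^{-4}$ transitions are required.

## 4 Matching upper bounds in Banach spaces

We describe the algorithms for independent samples from $\pi$. Appendix C.4 transfers them to one trajectory by subsampling.

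### 4.1 The anchored scheme

Let $\Phi$ be a known non-expansive map with $\Phi(0)=0$. For $\lambda\ge2$, set $\gamma:=1-1/\lambda$ and $G:=\gamma\,\Phi\circ T$. This is a contraction, and we denote its fixed point by $x_G$.

An epoch starts at a point $x_0$. It sets both $w_0$ and $v_0$ to the average of $H(x_0,\cdot)$ over $B_0$ samples. For $j=1,\dots,N$, it draws $B_1$ new samples $Z_{j,i}$ and computes

$$\begin{aligned}x_j&:=\gamma\,\Phi(v_{j-1}),\\ w_j&:=w_{j-1}+\frac1{B_1}\sum_{i=1}^{B_1}\big(H(x_j,Z_{j,i})-H(x_{j-1},Z_{j,i})\big),\\ v_j&:=\arg\min\big\{\|v-w_j\|_2:\ \|v-v_{j-1}\|\le\|x_j-x_{j-1}\|\big\}.\end{aligned} \tag{9}$$

The first epoch starts at $0$, and each later epoch starts at the preceding $x_N$. The sequence $w_j$ is the usual recursive estimator of $Tx_j$. The sequence $v_j$ follows it while moving no faster than the iterates, so the steps of $x_j$ contract on every sample path.

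**Lemma 4.1 (Anchored solver).** *Given $D,\delta>0$ and $\eta\in(0,1)$, scheme (9) can be run with a deterministic number*

$$O\Big(\Big(\frac{(\sigma+LD)^2}{\eta\delta^2}+L^2\lambda^2\Big)\log\Big(2+\frac R{\eta\delta}\Big)\Big)$$

*of samples so that, if $\|x_G\|\le D$, its output satisfies $\|x-Gx\|\le\delta$ with probability at least $1-\eta$.*

Below we always have $\lambda\le D/\delta$, so the cost is governed by the ratio of the radius $D$ to the tolerance $\delta$. These are the two quantities that appeared in the lower bounds.

### 4.2 Radius and tolerance

For $1\le p\le2$, call a norm *$p$-smooth* if

$$\|u+v\|+\|u-v\|\le2+2\|v\|^p\qquad\text{whenever }\|u\|=1. \tag{10}$$

Every norm is $1$-smooth. The $\ell_p$ norm is $p$-smooth, because $\|u+v\|_p^p+\|u-v\|_p^p\le2(\|u\|_p^p+\|v\|_p^p)$ for $1\le p\le2$ (Clarkson, 1936).

For a block-sup norm, we take $\Phi$ to be blockwise soft thresholding at a level $t\ge0$:

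$$\Phi_t(v)^i:=\big(1-t/\|v^i\|\big)_+v^i,$$

with value $0$ when $v^i=0$. This cancels drift of size up to $t$ in each block.

**Lemma 4.2 (Block-sup norms).** *Let $\|\cdot\|$ be a block-sup norm with $p$-smooth blocks. If all blocks are one-dimensional, we also allow $p=\infty$. Then $\Phi_t$ is non-expansive. Set*

$$\Phi=\Phi_t,\qquad\delta=\epsilon/8,\qquad D=34RK^{1/p},\qquad\lambda=D/\delta.$$

*If $\rho_T+3\delta\le t\le\rho+4\delta$ and $\|x-Gx\|\le\delta$, then $\|x\|\le D$ and $\|x-Tx\|\le t+2\delta$.*

When the whole norm is smooth, an error in solving $x=Gx$ acts as a shift of the anchor. This permits a tolerance much larger than $\epsilon$.

**Lemma 4.3 (Smooth norms).** *Let $\|\cdot\|$ be $p$-smooth and $\epsilon\le b\le4R$. Set*

$$\Phi=I,\qquad r=16R(b/\epsilon)^{1/p},\qquad\lambda=1+8r/b,\qquad\delta=R/\lambda,\qquad D=17r.$$

*If $\rho_T\le b$ and $\|x-Gx\|\le\delta$, then $\|x\|\le D$ and $\|x-Tx\|\le\max\{b/4,\rho_T+\epsilon\}$.*

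A logarithmic search over $t$ or $b$ removes the need to know $\rho_T$ and proves Theorem 2.4(i). For fixed $\rho_T>0$, the orders of $(D,\delta)$ explain the three integer exponents:

| Norm | $D$ | $\delta$ | $(D/\delta)^2$ |
|---|---|---|---|
| sup | $1$ | $\epsilon$ | $\epsilon^{-2}$ |
| Euclidean | $\epsilon^{-1/2}$ | $\epsilon^{1/2}$ | $\epsilon^{-2}$ |
| block-sup with Euclidean blocks | $\epsilon^{-1/2}$ | $\epsilon$ | $\epsilon^{-3}$ |
| $\ell_1$ | $\epsilon^{-1}$ | $\epsilon$ | $\epsilon^{-4}$ |

**Remark 4.4 (Variance growth is needed for the separation).** Lemma 4.3 applies to every norm with $p=1$, and then $\lambda=O(R/\epsilon)$ and $\delta=\Theta(\epsilon)$. With an exact oracle, iterating $G$ therefore gives (1) in $\tilde O(R/\epsilon)$ evaluations. If the variance is at most $\sigma^2$ everywhere, then $\sigma$ replaces $\sigma+LD$ in the proofs, and $\tilde O(\tau(\sigma^2+L^2R^2)/\epsilon^2)$ transitions suffice in every norm.

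## 5 Conclusion

The norm-independent rates of Markovian fixed-point theory rely on having a nearly fixed point close to the anchor. Without one, the minimax exponent ranges over $[2,4]$, and block-sup norms separate from both sup and Euclidean norms. An algorithm with subexponentially many evaluations must leave the neighborhood of the anchor and pay for the larger noise it meets.

Our bounds leave logarithmic factors undetermined, and we have not identified the exponents for $2<p<\infty$. The lower bounds concern the general oracle class. They do not exclude faster methods that use the specific structure of a Bellman operator.

## Appendix A. Additional related work

In Hilbert space with a fixed point, Cai et al. (2022) obtain exponent $3$ by variance-reduced Halpern iteration, and Chen and Luo (2024) obtain exponent $2$ by recursive regularization. Under bounded variance alone, the exponent in the sup norm is $3$ (Diakonikolas et al., 2026; Lee, 2026). Diakonikolas (2026) obtains exponent $3$ under a Lipschitz-in-expectation condition and exponent $2$ for samplewise non-expansive oracles. The $\tilde O(\epsilon^{-2})$ bound of Sarkar and Aggarwal (2026) allows noise measured in the working norm and depends on $|\mathcal Y|$ and $\min_y\pi(y)$. Proposition 3.6 uses their chi-square perturbation inequality.

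For operators without fixed points, Park and Ryu (2023) and Paeng et al. (2023) approximate the infimal displacement vector in Hilbert space. Lee and Ryu (2025) give rates for average-reward value iteration. These works use exact operator or coordinate evaluations, for which distance from the anchor has no statistical cost.

Hiding a random subset behind concentration is a standard device in submodular query lower bounds (Feige et al., 2011; Svitkina & Fleischer, 2011). Exponential lower bounds for fixed points of expansive maps go back to Hirsch et al. (1989). Repeating samples to force a mixing-time factor is also standard (Duchi et al., 2012). The new part of Section 3 is the non-expansive map (4) and its use to turn a query lower bound into a sample lower bound.

In Section 4, the contraction $\gamma T$ is classical (Browder, 1967), and $w_j$ is the SARAH estimator (Nguyen et al., 2017). Diakonikolas (2026) clips stochastic differences at the Lipschitz scale. Our projection imposes a similar constraint and carries the discarded part forward, as in error feedback (Seide et al., 2014).

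## Appendix B. Proofs of the lower bounds

### B.1 Proof of Lemma 3.1

(a) Let $\Delta=x-x'$. Clipping is nondecreasing and $1$-Lipschitz. Hence there are $\chi_i,t_0\in[0,1]$ with

$$[x_i/D]_0^1-[x_i'/D]_0^1=\chi_i\Delta_i/D,\qquad \psi(x)-\psi(x')=t_0\big(A(x)-A(x')\big).$$

The increment of a maximum of two functions lies between their two increments. So, for some $t_1\in[0,1]$,

$$\alpha D\big(\psi_S(x)-\psi_S(x')\big)=\frac1k\sum_iw_i\Delta_i,\qquad w_i:=\chi_i\big((1-t_1)t_0\alpha+t_1\mathbf 1_{i\in S}\big). \tag{11}$$

These weights satisfy $0\le w_i\le1$ and $\bar w\le\alpha$. Since $h=\kappa D$,

$$U_Sx-U_Sx'=(1-\kappa)\Delta+\kappa\Big(\frac1k\sum_i(1-w_i)\Delta_i\Big)\mathbf 1.$$

Applying convexity of $|\cdot|^p$ twice gives

$$|U_Sx-U_Sx'|_p^p\le(1-\kappa)|\Delta|_p^p+\frac\kappa k\sum_i(1-w_i)|\Delta_i|^p=|\Delta|_p^p-\frac\kappa k\sum_iw_i|\Delta_i|^p.$$

Hölder's inequality in (11) gives

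$$(\alpha D)^p|\psi_S(x)-\psi_S(x')|^p\le\alpha^{p-1}\,\frac1k\sum_iw_i|\Delta_i|^p.$$

The claim follows because $\alpha D^p=(R/2)^p$. The computation with $w=0$ shows that $V$ is non-expansive.

(b) Average the identity $Vx-x=\kappa(\bar x\mathbf 1-x)+\rho\mathbf 1$ and use (4).

(c) We have $|z|_p=D\alpha^{1/p}=R/2$. Also $A_S(z)=1$, so $\psi_S(z)=1/2$. The vector in question is $h(\alpha\mathbf 1-\mathbf 1_S)+(\rho-t\alpha h)\mathbf 1$, and its two terms are orthogonal. Its squared $|\cdot|_2$ norm is

$$h^2\alpha(1-\alpha)+(\rho-t\alpha h)^2\le\rho^2-\frac{\alpha h\rho}2+\alpha h^2=\rho^2\Big(1-\frac\alpha{16}\Big)\le\rho_*^2.$$

Now use $|\cdot|_p\le|\cdot|_2$. The case $t=1/2$ is $U_Sz-z$.

(d) If $A_S(x)\le A(x)+1/4$, then

$$A_S(x)-\tfrac12\le\min\{A(x)-\tfrac14,\tfrac12\}\le\psi(x),$$

so $\psi_S(x)=\psi(x)$. The mean of $s$ numbers drawn without replacement from a population in $[0,1]$ exceeds the population mean by $u$ with probability at most $e^{-2su^2}$ (Hoeffding, 1963). Take $u=1/4$ and use (3). ∎

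### B.2 Proof of Theorem 3.2

Take $T=U_S$ with $S$ uniformly random. By Lemma 3.1 and (3), $T$ is non-expansive and $\rho_T\le\rho_*\le\rho-4\epsilon$.

Run the algorithm on the reference map $x\mapsto Vx-\alpha h\psi(x)\mathbf 1$. Its queries and its output $\hat x$ are independent of $S$. By Lemma 3.1(d), $\psi_S=\psi$ at all these points except with probability at most $(Q+1)/(40Q)\le1/20$. On this event, the run on $U_S$ with the same random seed is identical.

If in addition $|\hat x|_p\le D/4$, then $A(\hat x)\le|\hat x|_1/D\le1/4$, so $\psi_S(\hat x)=0$. Lemma 3.1(b) gives $|U_S\hat x-\hat x|_p\ge\rho$, and $\hat x$ is not an $\epsilon$-solution. By (3), $D/4\ge2^{-11}R(\rho/\epsilon)^{1/p}$. Averaging over $S$ yields one set with the stated property. ∎

### B.3 Proof of Lemma 3.3

*The assumptions hold.* All entries of $P_\theta$ are positive, its stationary law is $\pi_\theta$, and

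$$\|P_\theta^\tau(y,\cdot)-\pi_\theta\|_{\rm TV}\le(1-\nu)^\tau\le e^{-2}<1/4.$$

Under $\pi_\theta$, the variable $y/m-\theta$ has mean zero and variance at most $m^{-2}$. Hence (6) has mean operator $T_{\theta,S}$, and condition 2 gives Assumption 2.3.

*The trajectories are close.* Suppose $n\le\tau/(100m^2)$, and let $\mathbb P_\theta$ be the law of $(Y_0,\dots,Y_n)$ together with the algorithm's seed. Since $m\le1/2$,

$$\mathrm{KL}(\pi_+\|\pi_-)=m\log\frac{1+m}{1-m}\le4m^2.$$

The chain rule and joint convexity of relative entropy give $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le4n\nu m^2\le2/25$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\le1/5$.

*The evaluations add little.* Let $\hat x$ be the output when the algorithm is run with the reference oracle

$$H^\circ(x,y):=T^\circ x+yW(x)/m.$$

This run is a function of the trajectory and the seed alone. For fixed $S$, the sets $\mathcal G_{\pm,S}$ of $\epsilon$-solutions are disjoint by condition 3. Therefore

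$$\tfrac12\,\mathbb P_+(\hat x\in\mathcal G_{+,S})+\tfrac12\,\mathbb P_-(\hat x\in\mathcal G_{-,S})\le\tfrac12\big(1+\tfrac15\big)=\tfrac35.$$

Now draw $\theta$ uniformly, and draw $S$ independently of $\theta$, the trajectory, and the seed. By condition 1 and a union bound, $H_{\theta,S}$ agrees with $H^\circ$ at every query of the reference run with probability at least $19/20$. On that event the true run coincides with the reference run, by induction on the queries. The average success probability is thus at most $3/5+1/20<2/3$. ∎

### B.4 Proof of Theorem 3.4

We apply Lemma 3.3 with $S$ uniform. For each family, let $T_\theta$ be the map obtained by replacing $\psi_S$ with $\psi$, and set

$$T^\circ:=\tfrac12(T_++T_-),\qquad W:=\tfrac12(T_+-T_-).$$

Condition 1 follows from Lemma 3.1(d). We will also use

$$\psi(0)=0,\qquad|\psi(x)-\psi(x')|\le|x-x'|_p/D. \tag{12}$$

**Block-sup norms.** The maps (7) are non-expansive by Lemma 3.1(a). Their third block has residual $\rho_*$ at every point.

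For $\theta=+$, consider $x=(z-\tfrac{\alpha h}4\mathbf 1,\,z,\,0)$, whose norm is at most $R/2+\alpha h/4\le R$. Since $V$ commutes with adding multiples of $\mathbf 1$, the first two blocks of $T_{+,S}x-x$ both equal $Vz-z-\tfrac{\alpha h}4\mathbf 1$. By Lemma 3.1(c), the residual at $x$ is $\rho_*$. Exchanging the first two blocks handles $\theta=-$. Thus $\rho_T=\rho_*$, and this is the global minimum of the residual.

Suppose a point $x$ has residual at most $r$ for both signs. The second block for $\theta=+$ and the first block for $\theta=-$ give

$$|Vx^1-x^2|_p\le r,\qquad|Vx^2-x^1|_p\le r.$$

By Lemma 3.1(b), the coordinate averages of these two vectors sum to $2\rho$. Hence $r\ge\rho\ge\rho_*+4\epsilon$, which proves condition 3.

In this space $\mu=k^{-1/2}$, and

$$W(x)=\tfrac{\alpha h}2\big(-\psi(x^2)\mathbf 1,\ \psi(x^1)\mathbf 1,\ 0\big).$$

By (12), $W(0)=0$ and $\|W(x)-W(x')\|_\mu\le\alpha\kappa\|x-x'\|$. Condition 2 holds with $m=\alpha\kappa/L\le1/2$. By (3),

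$$\frac1m=\frac{2LR}{\rho\,\alpha^{1+1/p}}\ge2^{-15}\,\frac{LR}\epsilon\Big(\frac\rho\epsilon\Big)^{1/p}.$$

Lemma 3.3 gives the first bound.

**$\ell_p$ norms.** Since $\kappa\le1/64$,

$$\beta^p=64^{p-1}\alpha h^p\le\kappa^{1-p}\alpha h^p=\kappa(R/2)^p.$$

The maps (8) are therefore non-expansive by Lemma 3.1(a), and $\beta\le R/2$. The point $(z,\tfrac{\theta\beta}2\mathbf 1)$ has norm at most $R$ and residual $|U_Sz-z|_p\le\rho_*$. So $\rho_T\le\rho_*$.

Fix any $x$ and put $t=h\psi_S(x^1)/\rho\in[0,1/8]$. By the triangle inequality, at least one sign satisfies $|x^2-\theta\beta\psi_S(x^1)\mathbf 1|_p\ge\beta\psi_S(x^1)$. For this sign, Lemma 3.1(b) and the inequality $u^p\ge1+p(u-1)$ for $u\ge0$ give

$$\begin{aligned}\rho^{-p}\|x-T_{\theta,S}x\|^p&\ge(1-\alpha t)^p+\frac\alpha{64}(64t)^p\\&\ge1-p\alpha t+\frac\alpha{64}\big(1+p(64t-1)\big)\\&\ge1-\frac\alpha{64}.\end{aligned}$$

The residual is thus at least $\rho(1-\alpha/64)\ge\rho_*+2\epsilon$, which proves condition 3.

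In this space $\mu=2^{1/p-1/2}k^{-1/2}$ and $W(x)=(0,\beta\psi(x^1)\mathbf 1)$. By (12), $W(0)=0$, and $W$ is Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\mu$ with constant at most $\sqrt2\beta/D\le12\kappa\alpha^{1/p}$. Condition 2 holds with $m=12\kappa\alpha^{1/p}/L\le1/2$. By (3),

$$\frac1m=\frac{LR}{6\rho\,\alpha^{2/p}}\ge2^{-19}\,\frac{LR}\epsilon\Big(\frac\rho\epsilon\Big)^{2/p-1}.$$

Lemma 3.3 gives the second bound.

Finally, let $p=1$. Every residual is at least $\rho-\alpha h/2$ by Lemma 3.1(b). The vector $U_Sz-z$ has positive coordinates, so its $|\cdot|_1$ norm equals its average $\rho-\alpha h/2$. The point $(z,\tfrac{\theta\beta}2\mathbf 1)$ is therefore a global minimizer of the residual. ∎

### B.5 Proofs of Proposition 3.5 and Theorem 2.4(ii)

Choose a vector $u$ with $\|u\|=\|u\|_\mu=1$, which exists because the supremum defining $\mu$ is attained. Let $f$ be a linear functional of norm one with $f(u)=1$. Set

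$$m:=\frac{2\epsilon}{\sigma+LR/4},\qquad W(x):=m\big(\sigma+Lf(x)\big)u,\qquad T_\theta x:=\frac R2u+\theta W(x).$$

Then $m\le mL\le1/4$. Each $T_\theta$ is a contraction whose fixed point has norm at most $\frac43(R/2+2\epsilon)\le R$. Conditions 1 and 2 of Lemma 3.3 hold with a constant index $S$.

A common $\epsilon$-solution $x$ would satisfy $|f(x)-R/2\pm m(\sigma+Lf(x))|\le\epsilon$ for both signs. This forces both $f(x)\ge R/2-\epsilon\ge R/4$ and $m(\sigma+Lf(x))\le\epsilon$, contradicting the choice of $m$. Lemma 3.3 now proves Proposition 3.5.

If $a=0$ or $\rho<2^{18}\epsilon$, then $K^a$ is bounded by a universal constant, and Proposition 3.5 gives Theorem 2.4(ii). Otherwise $K\le2\rho/\epsilon$, and we take the larger of the bounds in Proposition 3.5 and Theorem 3.4. ∎

## Appendix C. Proofs of the upper bounds

Throughout this appendix, $z$ is a point with $\|z\|\le R$ and $\|z-Tz\|=\rho_T$.

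### C.1 Proof of Lemma 4.1

We show how to obtain $\mathbb E\|x-Gx\|^2\le\delta^2$. Replacing $\delta$ by $\delta\sqrt\eta$ and applying Markov's inequality then proves the lemma. Choose

$$N=\lceil3\lambda\rceil,\qquad B_1=\lceil256L^2\lambda\rceil,\qquad B_0=\Big\lceil25\max\Big\{\frac{(\sigma+LD)^2}{\delta^2},L^2\lambda^2\Big\}\Big\rceil.$$

Condition on the start $x_0$ of an epoch, and let $r=\|x_0-Gx_0\|$. Since $G$ is a $\gamma$-contraction, $\|x_0-x_G\|\le\lambda r$. By (2),

$$b:=\big(\mathbb E\|w_0-Tx_0\|_\mu^2\big)^{1/2}\le\frac{\sigma+LD+L\lambda r}{\sqrt{B_0}}\le\frac{\delta+r}5.$$

Define $x_{N+1}:=\gamma\Phi(v_N)$ and $d_j:=\|x_j-x_{j-1}\|$. The constraint in (9) gives $d_{j+1}\le\gamma d_j$. Also $d_1\le r+\|w_0-Tx_0\|$, so $\mathbb Ed_1^2\le(r+b)^2$.

The errors $\zeta_j:=w_j-w_{j-1}-(Tx_j-Tx_{j-1})$ are martingale differences. By Assumption 2.3 and $\sum_{j\ge0}\gamma^{2j}\le\lambda$,

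$$\Sigma:=\sum_{j=1}^N\mathbb E\|\zeta_j\|_\mu^2\le\frac{L^2\lambda(r+b)^2}{B_1}\le\frac{(r+b)^2}{256}.$$

Orthogonality gives $\mathbb E\|w_N-Tx_N\|_\mu^2=b^2+\Sigma$.

Since $T$ is non-expansive, $v_{j-1}+Tx_j-Tx_{j-1}$ is feasible for the projection defining $v_j$. Therefore

$$\|w_j-v_j\|_\mu\le\|w_{j-1}-v_{j-1}+\zeta_j\|_\mu.$$

After squaring and taking expectations, the cross term vanishes. As $w_0=v_0$, we obtain $\mathbb E\|w_N-v_N\|_\mu^2\le\Sigma$.

Now $\|x_N-Gx_N\|\le d_{N+1}+\|v_N-Tx_N\|$ and $\gamma^N\le e^{-3}\le1/8$. Hence

$$\big(\mathbb E\|x_N-Gx_N\|^2\big)^{1/2}\le\frac{r+b}8+b+2\sqrt\Sigma\le\frac r4+\frac{5b}4\le\frac r2+\frac\delta4.$$

By Minkowski's inequality, the unconditional root-mean-square residuals of successive epochs satisfy the same recursion. The initial residual is $\|G0\|\le\|T0\|\le2R+\rho\le3R$. Thus $\lceil\log_2(2+6R/\delta)\rceil$ epochs suffice. Each uses $B_0+NB_1$ samples, which gives the stated count. ∎

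### C.2 Proof of Lemma 4.2

We first record a consequence of smoothness. A *norming functional* of $u$ is a linear functional $f$ of norm one with $f(u)=\|u\|$.

**Lemma C.1.** *In a $p$-smooth norm, let $\|w\|\le R'$ and $\|y-w\|\ge r\ge2R'>0$. If $f$ is a norming functional of $y-w$, then $y\ne0$ and*

$$f(y)\ge\big(1-4(R'/r)^p\big)\|y\|.$$

*In dimension one, $f(y)=\|y\|$.*

*Proof.* Let $u=y-w$, so that $\|y\|\ge\|u\|/2>0$. By (10),

$$\|y\|-f(y)=\|u+w\|+f(u-w)-2\|u\|\le2\|u\|\Big(\frac{\|w\|}{\|u\|}\Big)^p\le4\|y\|\Big(\frac{R'}r\Big)^p.$$

In dimension one, $y$ and $u$ have the same sign. ∎

*Non-expansiveness of $\Phi_t$.* It suffices to treat one block. Let $\|v\|\ge\|v'\|$. If $\|v'\|\le t$, then

$$\|\Phi_tv-\Phi_tv'\|=(\|v\|-t)_+\le\|v-v'\|.$$

Otherwise,

$$\Phi_tv-\Phi_tv'=\Big(1-\frac t{\|v\|}\Big)(v-v')+\frac t{\|v\|}\big(\|v\|-\|v'\|\big)\frac{v'}{\|v'\|},$$

which is a convex combination of two vectors of norm at most $\|v-v'\|$.

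*Radius.* Let $y=\Phi_t(Tx)$ and $r=32RK^{1/p}$. Suppose $\|y-z\|>r$. Choose a block $i$ attaining this norm, and let $f$ be a norming functional of $y^i-z^i$. By Lemma C.1, $y^i\ne0$, so

$$(Tx)^i=y^i+t\,y^i/\|y^i\|.$$

Since $t\le\rho+4\delta\le8K\delta$, we have $4t(R/r)^p\le\delta$ for finite $p$. Lemma C.1 therefore gives $t f(y^i)/\|y^i\|\ge t-\delta$. The same holds for one-dimensional blocks. Consequently,

$$\|x-z\|\ge\|Tx-Tz\|\ge f\big((Tx)^i-z^i\big)-\rho_T\ge\|y-z\|+t-\delta-\rho_T\ge\|y-z\|+2\delta.$$

On the other hand, $Gx=\gamma y$, so

$$\|x-z\|\le\delta+\gamma\|y-z\|+(1-\gamma)R\le\delta+\|y-z\|.$$

This is a contradiction. Hence $\|y\|\le r+R$ and $\|x\|\le r+R+\delta\le D$.

*Residual.* We have

$$\|Tx-x\|\le\|Tx-y\|+(1-\gamma)\|y\|+\delta\le t+D/\lambda+\delta=t+2\delta.\qquad∎$$

### C.3 Proof of Lemma 4.3

Let $g=Tx-x$ and $e=x-Gx$. Rearranging $x=\gamma(x+g)+e$ gives $x=(\lambda-1)g+\lambda e$. Put $y=(\lambda-1)g$ and $w=z-\lambda e$. Then $x-z=y-w$ and $\|w\|\le2R$.

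If $\|x-z\|<r$, then $\|y\|\le r+2R\le2r$, and so $\|g\|\le b/4$.

Otherwise, let $f$ be a norming functional of $x-z$. Non-expansiveness gives

$$f(g)=f(Tx-Tz)-\|x-z\|+f(Tz-z)\le\rho_T.$$

Since $4(2R/r)^p\le\epsilon/(2b)$, Lemma C.1 gives $f(g)\ge(1-\epsilon/(2b))\|g\|$. Using $\epsilon\le b$ and $\rho_T\le b$, we get

$$\|g\|\le\rho_T(1+\epsilon/b)\le\rho_T+\epsilon.$$

In both cases $\|g\|\le2b$, so $\|x\|\le16r+R\le D$. ∎

### C.4 Proof of Theorem 2.4(i)

First assume independent samples. A *trial* runs Lemma 4.1 and rejects its output $x$ if $\|x\|>D$. Otherwise it estimates $Tx$, and hence the residual, from fresh samples. By (2) and Chebyshev's inequality, accuracy $u$ with failure probability $\eta$ costs $\lceil(\sigma+LD)^2/(\eta u^2)\rceil$ samples.

When the level $t$ or $b$ satisfies the hypothesis of Lemma 4.2 or 4.3, that lemma applied to $x_G$ gives $\|x_G\|\le D$. The guarantee of Lemma 4.1 is then in force. Each search below makes $O(\log(2K))$ trials. Taking $\eta$ to be a small multiple of $1/\log(2K)$, all applicable solver guarantees and all estimates hold simultaneously with probability at least $19/20$. We argue on this event.

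**Sup, block-sup, and arbitrary norms.** Use Lemma 4.2, treating the sup norm as $p=\infty$ and an arbitrary norm as one block with $p=1$. At level $t$, estimate the residual to accuracy $\delta$ and accept if the estimate is at most $t+3\delta$. An accepted point has residual at most $t+4\delta$, and every tested level $t\ge\rho_T+3\delta$ is accepted.

Consider the levels $j\delta$ with $0\le j\le\lceil\rho/\delta\rceil+3$, and declare $j=-1$ rejected. The top level is accepted. Bisection maintains a rejected lower index and an accepted upper index until they are adjacent, say $j-1$ and $j$. Then $(j-1)\delta<\rho_T+3\delta$, so the accepted point has residual at most

$$j\delta+4\delta<\rho_T+8\delta=\rho_T+\epsilon.$$

The total number of samples is $\tilde O\big((\sigma^2+L^2R^2K^{2/p})/\epsilon^2\big)$.

**$\ell_p$ norms.** Use Lemma 4.3. At level $b$, estimate the residual to accuracy $b/4$ and accept if the estimate is at most $3b/4$. An accepted point has residual at most $b$, and every tested level $b\ge2(\rho_T+\epsilon)$ is accepted.

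Start at the accepted level $b=2(\rho+\epsilon)\le4R$. While $b>4\epsilon$, test $b/2$; move to it if it is accepted, and stop otherwise. Return the point from the last accepted level $b$.

Either stopping rule implies $b/4\le\rho_T+\epsilon$. If $\rho_T\le b$, Lemma 4.3 shows that the returned point is an $\epsilon$-solution. If $\rho_T>b$, it is one as well, because its residual is at most $b$.

At every tested level, $2\le b/\epsilon\le2K$ and $\lambda\le9r/b$. Therefore

$$\frac1\delta\le\frac{144\,(b/\epsilon)^{1/p}}b\le\frac{144}\epsilon,\qquad \lambda\le\frac D\delta=O\Big(\frac R\epsilon K^{2/p-1}\Big).$$

Since $\delta\le b/4$, the residual estimates cost no more than the solver. The total number of samples is $\tilde O\big((\sigma^2+L^2R^2K^{4/p-2})/\epsilon^2\big)$.

**One continuing trajectory.** Let $M$ be the deterministic sample bound obtained above. Use only every $j\tau$-th state, where $j=\lceil\log_2(20M)\rceil$. Assumption 2.2 implies

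$$\max_y\|P^{j\tau}(y,\cdot)-\pi\|_{\rm TV}\le2^{-j}$$

(Levin & Peres, 2017, Section 4.5). Coupling the retained states one at a time shows that their joint law is within total variation $M2^{-j}\le1/20$ of $\pi^{\otimes M}$. The algorithm thus succeeds with probability at least $9/10$ after $j\tau M=\tilde O(\mathsf N)$ transitions. Each retained state is evaluated at no more than two points. ∎

### C.5 Proof of Proposition 3.6

Let $\hat\pi$ be the empirical law of $M$ independent samples, and let $\hat Tx=\sum_y\hat\pi(y)H(x,y)$. The quantity $\chi^2:=\sum_y(\hat\pi(y)-\pi(y))^2/\pi(y)$ has expectation $(|\mathcal Y|-1)/M$. For $\|x\|\le R$, Cauchy–Schwarz and (2) give

$$\|\hat Tx-Tx\|\le\sum_y|\hat\pi(y)-\pi(y)|\,\|\xi(x,y)\|\le\chi\,(\sigma+LR).$$

With $M=\lceil320|\mathcal Y|(\sigma+LR)^2/\epsilon^2\rceil$, the right-hand side is at most $\epsilon/4$ with probability at least $19/20$.

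By the volume bound, the ball of radius $R$ contains an $\epsilon/4$-net with at most $(1+8R/\epsilon)^d$ points. Return the net point minimizing $\|x-\hat Tx\|$. The true residual is $2$-Lipschitz, so this point has residual at most $\rho_T+\epsilon/2+2(\epsilon/4)=\rho_T+\epsilon$. Subsampling as in Appendix C.4 transfers the result to the Markov trajectory. ∎
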